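# A short convergence proof for subspace descent over the symmetric positive definite manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darmwal and Rajawat proved that four subspace descent algorithms on the symmetric positive definite (SPD) manifold converge linearly for smooth, geodesically strongly convex objectives. This note derives all four results from one chain of three inequalities. Each algorithm erases entries of a symmetric matrix, and one need only check how much of its Frobenius norm survives. For the greedy multi-directional algorithm, the check is a single entrywise inequality, which replaces the partition and counting argument of the original proof. The rate constants improve by a factor of four, and smoothness is needed only on the initial sublevel set. The per-iteration costs of the randomized algorithms follow from one trace identity.

## 1. Introduction

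This note concerns the problem
$$
\min_{X\in\mathbb P^n} f(X), \tag{1}
$$
where $\mathbb P^n$ is the manifold of $n\times n$ real SPD matrices and $f$ is geodesically $L$-smooth and $\mu$-strongly convex. A Riemannian gradient step for (1) generally costs $O(n^3)$ operations. Darmwal and Rajawat (2023) obtained cheaper steps by multiplying the Cholesky factor of the iterate by a sparse matrix. Their randomized (RRSD) and greedy (RGSD) subspace descent algorithms each have a uni-directional and a multi-directional version.

Their main result is the linear convergence of these algorithms, stated as the two theorems and two corollaries of their Section 5. Let $\kappa=L/\mu$, and let $D_0$ be the initial optimality gap. Then accuracy $\epsilon$ is reached in $O(n^2\kappa\log(D_0/\epsilon))$ uni-directional or $O(n\kappa\log(D_0/\epsilon))$ multi-directional iterations.

We prove the four statements together, for the same algorithms, hypotheses and step size. Three parts of the original argument become unnecessary.

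1. **The tangent basis.** The original proof constructs an orthonormal basis at each iterate and expands the gradient in it. We work directly with a matrix $F$ and the matrix $S$ left after erasing some of its entries.
2. **The distance to the minimizer.** The original proof bounds this distance and then the optimality gap, using Cauchy–Schwarz twice. The standard completion of a square suffices, and recovers a factor of four.
3. **The greedy partition.** The original proof follows the greedy algorithm through its run, recursively partitions the directions into classes, bounds the size of each class and averages within it. We sum the inequality $F_{ij}^2\le r_i+r_j$, where $r_i$ is the squared norm of row $i$ of $S$.

Table 1 lists the resulting rates.

| Algorithm | $c$ | Original factor | Factor proved here |
|---|---|---|---|
| RRSD and RGSD, uni-directional | $n(n+1)/2$ | $1-\frac1{4c\kappa}$ | $1-\frac1{c\kappa}$ |
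| RRSD, multi-directional | $n$ for even $n$; $\frac{n^2}{n-1}$ for odd $n$ | $1-\frac1{4c\kappa}$ | $1-\frac1{c\kappa}$ |
| RGSD, multi-directional | $2n$ | $1-\frac1{8n\kappa}$ | $1-\frac1{2n\kappa}$ |

*Table 1: Per-iteration contraction of the expected optimality gap.*

The convergence proof in Section 5 uses only Sections 2 and 3. Section 4 is an independent account of the cost of an iteration.

### 1.1 Related work

Combining sufficient decrease with a gradient bound on the optimality gap goes back to Polyak (1963). Nesterov (2012) proved linear rates for randomized coordinate descent in Euclidean space, and the shortest proof known to us is that of Karimi, Nutini and Schmidt (2016, Theorem 3). Our chain of inequalities follows their pattern. For the uni-directional rules, it is their argument transferred to $\mathbb P^n$, and we do not claim to shorten the Euclidean argument itself. The additional simplifications lie in the common treatment of the four rules, the greedy multi-directional bound and the cost calculation.

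On manifolds, Gutman and Ho-Nguyen (2023) introduced a randomized norm condition, of which (7) below is an instance. Han, Jawanpuria and Mishra (2024) give sublinear stationarity bounds for coordinate descent on matrix manifolds. Han, Poirion and Takeda (2025) obtain linear rates for a randomized method on the Stiefel manifold. Local coordinates that make the SPD metric Euclidean are standard; see Lin et al. (2023) and the rank-one method of Darmwal and Rajawat (2026). We know of no later proof for multi-directional RGSD.

Assigning to each vertex the weight of its matched edge is the folklore dual proof that greedy matching is a $1/2$-approximation (see Avis, 1983, for the greedy heuristic). The inequality $F_{ij}^2\le r_i+r_j$ adapts this idea to a symmetric matrix, including its diagonal. Greedy selection of disjoint pairs also appears in parallel Jacobi methods (Yamamoto, Lan and Kudo, 2014).

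Finally, negative curvature prevents a function from being both smooth and strongly convex globally (Hamilton and Moitra, 2021; Martínez-Rubio, 2020; Criscitiello and Boumal, 2021). This applies to $\mathbb P^n$ for $n\ge2$, as Appendix A verifies. The original hypotheses therefore need a local reading, which Darmwal and Rajawat (2023, Section 7) discuss informally for their examples. Our proof makes no use of this obstruction, and Corollary 3 supplies the local statement.

## 2. Notation and Background

### 2.1 Notation

Symmetric matrices carry the inner product $\langle A,C\rangle=\operatorname{tr}(AC)$ and the Frobenius norm $\|\cdot\|$. We write $\operatorname{sym}(A)=(A+A^{\mathsf T})/2$. The symmetric Euclidean gradient of the differentiable function $f$ is $\nabla f$. Set
$$
f^\star=\inf f,\qquad D_0=f(X_0)-f^\star,\qquad d=n(n+1)/2.
$$
Expectation conditional on the history up to $X_t$ is denoted by $\mathbb E_t$. A *pair* is a set $\{i,j\}\subseteq\{1,\dots,n\}$, with $i=j$ allowed, so there are $d$ pairs.

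### 2.2 Background on manifold optimization

The metric on $\mathbb P^n$ is $\langle\xi,\eta\rangle_X=\operatorname{tr}(X^{-1}\xi X^{-1}\eta)$. For any factorization $X=BB^{\mathsf T}$ with $B$ invertible, the geodesics from $X$ are
$$
\gamma(s)=Be^{sZ}B^{\mathsf T},\qquad Z=Z^{\mathsf T},
$$
and have speed $\|Z\|$ (Bhatia, 2007, Chapter 6). Every $Y\in\mathbb P^n$ equals $\gamma(1)$ for $Z=\log(B^{-1}YB^{-\mathsf T})$. By the chain rule,
$$
(f\circ\gamma)'(0)=\langle F,Z\rangle,\qquad F:=B^{\mathsf T}\nabla f(X)B.
$$

The hypotheses, with $0<\mu\le L$, are as follows.

**Assumption 1.** The Riemannian gradient of $f$ is $L$-Lipschitz.

**Assumption 2.** The function $f$ is geodesically $\mu$-strongly convex.

They enter only through the inequalities
$$
\langle F,Z\rangle+\frac\mu2\|Z\|^2
\;\le\; f(Be^ZB^{\mathsf T})-f(X)
\;\le\;\langle F,Z\rangle+\frac L2\|Z\|^2. \tag{2}
$$
The lower bound is the definition of Assumption 2. The upper bound follows by integrating $(f\circ\gamma)'$, which is $L\|Z\|^2$-Lipschitz under Assumption 1.

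## 3. The Riemannian Subspace Descent Algorithms

Let $B_t$ be the Cholesky factor of $X_t$, and let $F=B_t^{\mathsf T}\nabla f(X_t)B_t$. Each algorithm selects a set $\mathcal E$ of disjoint pairs and takes the step
$$
X_{t+1}=B_te^{-S/L}B_t^{\mathsf T},\qquad
S_{ij}=\begin{cases}F_{ij},&\{i,j\}\in\mathcal E,\\0,&\text{otherwise.}\end{cases} \tag{3}
$$
The *weight* of a pair is its contribution to $\|F\|^2$, namely $w_{ii}=F_{ii}^2$ and $w_{ij}=2F_{ij}^2$ for $i\ne j$. In the notation of Darmwal and Rajawat (2023), $S=\sum_{\mathcal E}\beta_{ij}\mathbf E_{ij}$ and $w_{ij}=\beta_{ij}^2$. Thus (3) is their update with step size $1/L$.

### 3.1 Uni-directional updates

RRSD selects one pair uniformly at random. RGSD selects one pair of largest weight.

### 3.2 Multi-directional updates

For $n\ge2$, RRSD forms $\lfloor n/2\rfloor$ disjoint couples of indices from a uniformly random permutation. For each couple $k,l$, it selects both $\{k\}$ and $\{l\}$ with probability $1/n$, and otherwise selects $\{k,l\}$.

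RGSD scans all pairs in decreasing order, accepting each one that is disjoint from those already accepted. The original paper orders by $|F_{ij}|$ when describing the algorithm and by $w_{ij}$ when analyzing it. We allow either order, with arbitrary tie-breaking.

## 4. Per-iteration Complexity for $\mathcal F$

The class $\mathcal F$ of Darmwal and Rajawat is built from $\log\det X$ and five kinds of trace. All five have one form, so we may write
$$
f(X)=g\big(\log\det X,\tau_1(X),\dots,\tau_p(X)\big),\qquad
\tau_k(X)=\operatorname{tr}(A_kX^{a_k}H_kX^{b_k}),
$$
with $a_k\in\{\pm1\}$ and $b_k\in\{0,\pm1\}$. We regard $p$ as fixed, and count scalar operations and evaluations of $\nabla g$ at unit cost. The idea of storing transformed data is theirs; the common form removes the need for separate calculations.

**Proposition 1.** *For $f\in\mathcal F$, after $O(n^3)$ initialization, an iteration costs $O(n)$ for uni-directional RRSD, and $O(n^2)$ for multi-directional RRSD and uni-directional RGSD. It costs $O(n^2\log n)$ for multi-directional RGSD when every $b_k=0$.*

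**Proof.** Put $B_{[1]}=B$, $B_{[-1]}=B^{-\mathsf T}$ and $B_{[0]}=I$. For each trace, dropping the index $k$, store $M=B_{[b]}^{\mathsf T}AB_{[a]}$ and $N=B_{[a]}^{\mathsf T}HB_{[b]}$. Then
$$
\tau(Be^ZB^{\mathsf T})=\operatorname{tr}(Me^{aZ}Ne^{bZ}). \tag{4}
$$
Also $\log\det(Be^ZB^{\mathsf T})=\log\det X+\operatorname{tr}Z$. Differentiating at $Z=0$ gives
$$
F=(\partial_0g)I+\sum_{k=1}^p(\partial_kg)\operatorname{sym}(a_kN_kM_k+b_kM_kN_k). \tag{5}
$$
Given the arguments of $g$, an entry of $F$ therefore costs $O(n)$.

Let $K=|\mathcal E|$. Since the pairs are disjoint, $e^{-S/L}$ differs from $I$ only in $K$ disjoint principal blocks of order at most two. The same holds for its Cholesky factor $U$ and for $U^{-1}$, which are computed block by block. The updates
$$
B\leftarrow BU,\qquad M\leftarrow U_{[b]}^{\mathsf T}MU_{[a]},\qquad N\leftarrow U_{[a]}^{\mathsf T}NU_{[b]}
$$
thus cost $O(Kn)$. They change $O(Kn)$ terms of $\tau(X)=\sum_{i,j}M_{ij}N_{ji}$, and change $\log\det X$ by $-\operatorname{tr}(S)/L$. This proves both RRSD bounds.

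For RGSD, also store $NM$, and store $MN$ when $b\ne0$. The new value of $NM$ is
$$
U_{[a]}^{\mathsf T}\big(NM+N(U_{[b]}U_{[b]}^{\mathsf T}-I)M\big)U_{[a]},
$$
and $MN$ is treated symmetrically. This costs $O(n^2)$ if $K=1$ or $b=0$. Forming (5) and finding the largest weight then cost $O(n^2)$, while sorting and scanning cost $O(n^2\log n)$. ∎

The original paper lists the last cost for all of $\mathcal F$, on the premise that the whole of $F$ is available in $O(n^2)$ time. When some $b_k\neq0$, its formulas and ours give only $O(n)$ per entry, so we do not assert that cost there. The convergence results do not depend on it and are not restricted to $\mathcal F$.

## 5. Convergence analysis

### 5.1 Uni-directional and multi-directional updates

**Theorem 2.** *Under Assumptions 1 and 2, each of the four algorithms satisfies*
$$
\mathbb E f(X_t)-f^\star\le\Big(1-\frac1{c\kappa}\Big)^tD_0, \tag{6}
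$$
*with $c$ as in Table 1. The same holds for any selection rule and constant $c\ge1$ satisfying*
$$
\|F\|^2\le c\,\mathbb E_t\|S\|^2. \tag{7}
$$
*In particular, the expected gap is at most $\epsilon$ once $t\ge c\kappa\log(D_0/\epsilon)$. For RGSD the bounds are deterministic.*

**Proof.** Given (7), we have
$$
2L\,\mathbb E_t\big[f(X_t)-f(X_{t+1})\big]
\;\ge\;\mathbb E_t\|S\|^2
\;\ge\;\frac{\|F\|^2}{c}
\;\ge\;\frac{2\mu}{c}\big(f(X_t)-f^\star\big).
$$
The first inequality is the upper bound in (2) at $Z=-S/L$, since $\langle F,S\rangle=\|S\|^2$. The last holds because the lower bound in (2) is at least $-\|F\|^2/(2\mu)$ for every $Z$. Rearranging and iterating gives (6). It remains to check (7).

*Uni-directional rules.* RRSD keeps each entry of $F$ with probability $1/d$, so (7) holds with $c=d$. RGSD maximizes $\|S\|^2$ over the same choices, so it does at least as well.

*Multi-directional RRSD.* An index has a partner with probability $q=2\lfloor n/2\rfloor/n$, and that partner is uniform among the other indices. A diagonal entry is therefore kept with probability $q/n$, and an off-diagonal entry with probability $\frac q{n-1}(1-\frac1n)=q/n$. Thus (7) holds with $c=n/q$.

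*Multi-directional RGSD.* Let $r_i=\sum_kS_{ik}^2$. Every pair $\{i,j\}$ meets an accepted pair that comes no later in the scan, say $\{i,k\}$. In either order, this gives $w_{ij}\le2F_{ik}^2=2r_i$. Hence, whether or not $i=j$,
$$
F_{ij}^2\le r_i+r_j.
$$
Summing over $1\le i,j\le n$ gives $\|F\|^2\le2n\|S\|^2$. ∎

Since $c=O(n^2)$ for the uni-directional rules and $c\le2n$ for the multi-directional rules, Theorem 2 contains all four original iteration bounds. Through (7), it also covers every sampler satisfying the averaging identity assumed in the original multi-directional theorem.

### 5.2 Smoothness on a sublevel set

The proof uses the upper bound in (2) only between consecutive iterates. This permits the following extension.

**Corollary 3.** *Theorem 2 remains true if Assumption 1 is replaced by the requirement that the upper bound in (2) hold whenever $X$ and $Be^ZB^{\mathsf T}$ both lie in $\Omega=\{Y:f(Y)\le f(X_0)\}$.*

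**Proof.** It suffices to show that $X_t\in\Omega$ implies $X_{t+1}\in\Omega$. We may assume $S\ne0$. The function $h(s)=f(B_te^{-sS}B_t^{\mathsf T})-f(X_t)$ has $h(0)=0$ and $h'(0)=-\|S\|^2<0$. A zero $s\in(0,1/L]$ would correspond to a point of $\Omega$, and the upper bound would give
$$
0\le-s(1-Ls/2)\|S\|^2<0.
$$
So there is no such zero, and $h(1/L)<0$ by continuity. ∎

Every $C^2$ function satisfying Assumption 2 meets this requirement for some $L$. Indeed, $\Omega$ is then compact and geodesically convex, so the Riemannian Hessian is bounded along all geodesic segments joining its points.

An example in $\mathcal F$ is $f(X)=\operatorname{tr}(X+X^{-1})$. With $W=B^{\mathsf T}B$, it satisfies
$$
(f\circ\gamma)''(0)=\operatorname{tr}\big(Z^2(W+W^{-1})\big)\ge2\|Z\|^2,
$$
so Assumption 2 holds with $\mu=2$.

## 6. Conclusion and future work

The convergence of all four algorithms rests on the fraction of $\|F\|^2$ that a step retains. Inclusion probabilities give this fraction for the randomized rules, and one entrywise inequality bounds it for the greedy multi-directional rule. We leave open whether that greedy rule can be implemented in $O(n^2\log n)$ time per iteration when the objective contains traces with $b_k\ne0$.

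## Appendix A. Why smoothness should be localized

The following is a direct matrix proof of the known obstruction cited in Section 1.1. It motivates Corollary 3 and is not used in any proof above.

**Lemma 4.** *For $n\ge2$ and $\mu>0$, no function satisfies both bounds in (2) on all of $\mathbb P^n$.*

**Proof.** By restricting to matrices $\operatorname{diag}(Y,I_{n-2})$, we may take $n=2$. Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $Y_0=I$. Using an eigendecomposition, write $Y_k=BB^{\mathsf T}$ with $B^{\mathsf T}B$ diagonal. Set $Y_{k+1}=Be^{\pm J}B^{\mathsf T}$, with the sign chosen so that $\langle F,\pm J\rangle\le0$. The upper bound in (2) gives $f(Y_k)\le f(I)+kL$.

Both diagonal entries of $e^{\pm J}$ equal $\cosh1$, so $\operatorname{tr}Y_k=2(\cosh1)^k$. Hence $\|\log Y_k\|\ge k\log\cosh1$. The lower bound in (2) at $X=I$ now forces $f(Y_k)$ to grow at least quadratically in $k$, a contradiction. ∎
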